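# The Complexity of Equations under Quadratic Two-Point Conditions, with Sharp Thresholds for Relaxed Cocoercive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of operators on real Hilbert spaces defined by $m$ homogeneous quadratic inequalities between $x-y$ and $Tx-Ty$, one of which is a Lipschitz condition. We attach to it an explicit number $\kappa\in[1,\infty]$. The equation $Tx=0$ can be solved to a given relative residual with a dimension-free number of evaluations exactly when $\kappa<\infty$. The optimal number for a relative residual $\varepsilon\le 1/2$ is then of order $\kappa\ln(1/\varepsilon)$, once $\kappa$ exceeds a constant. All constants depend only on $m$. For $\mu$-Lipschitz relaxed $(u,v)$-cocoercive operators, equations are tractable in this sense exactly when $v>uμ^2-\mu$, whereas variational inequalities become as hard as arbitrary Lipschitz ones as soon as $v<u\mu^2$. We also determine the complexity, up to absolute constants and for small residuals, in the cohypomonotone case $v=0$.

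## 1. Introduction

All Hilbert spaces below are real. Given a nonempty closed convex subset $C$ of a Hilbert space $H$ and an operator $T:H\to H$, write
$$VI(C,T)=\{x\in C:\langle Tx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
For $C=H$ this is the set of zeros of $T$.

In their work on split variational inequalities, He and Du [1] list six standard hypotheses on $T$: expansiveness, strong monotonicity, inverse strong monotonicity, Lipschitz continuity, and two kinds of relaxed cocoercivity. The operator is *relaxed $(u,v)$-cocoercive*, where $u,v>0$, if
$$\langle Tx-Ty,x-y\rangle\ge-u\|Tx-Ty\|^2+v\|x-y\|^2\quad\text{for all }x,y. \tag{1.1}$$
It is *relaxed $u$-cocoercive*, or cohypomonotone, if (1.1) holds with $v=0$.

Condition (1.1) is meant to reach beyond monotonicity; see [2–4]. However, the usual convergence theorems for $\mu$-Lipschitz operators require $v>u\mu^2$. As noted in [1, Remark 3.12] about [3, 4], the operators they cover are then strongly monotone. This leaves open whether the remaining relaxed cocoercive operators can be handled by any method.

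**Example 1.1.** Regard $\mathbb C$ as $\mathbb R^2$. Both $T_1x=x$ and $T_2x=e^{2\pi i/3}x$ are $1$-Lipschitz and relaxed $(1,1/2)$-cocoercive. The step $x\mapsto x-\beta Tx$ increases the norm for $T_1$ if $\beta<0$, and for $T_2$ if $\beta>0$. Nevertheless, Corollary 3.6 gives one linearly convergent method for the whole class.

More is known when $v=0$. In 2004, Combettes and Pennanen [5] studied proximal methods for this case, and Evens et al. [6] later treated proximal methods under two-parameter conditions such as (1.1). In 2021, Lee and Kim [7] gave an explicit accelerated method for $u\mu<1/2$. In 2024, Alacaoglu, Kim and Wright [8] reached $u\mu<1$. Up to logarithmic factors, their bound for a residual $\varepsilon$ is of order $\mu R/((1-u\mu)^2\varepsilon)$, where $R$ is the initial distance to a solution.

Optimal methods are also known for several individual classes, such as monotone Lipschitz operators [9] and contractions [10]. For linear equations, potential theory gives the optimal rate for a general spectral region [11]. Azizian et al. [12] used this to obtain lower bounds and local rates for smooth games.

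In this paper we treat all finite combinations of the six hypotheses at once, globally and without smoothness. Each hypothesis has the form
$$Q(x-y,Tx-Ty)\ge0\ \text{ for all }x,y,\qquad Q(x,y)=a\|x\|^2+2b\langle x,y\rangle+c\|y\|^2, \tag{1.2}$$
with $a,b,c\in\mathbb R$. Call $q(z)=a+2b\operatorname{Re}z+c|z|^2$ the *symbol* of $Q$. Fix forms $Q_1,\dots,Q_m$ with $q_1(z)=\mu^2-|z|^2$. Let $\mathcal F$ be the class of operators $T:H\to H$ satisfying all $m$ conditions, and assume that the compact set
$$\Sigma=\{z\in\mathbb C:q_j(z)\ge0,\ j=1,\dots,m\}$$
is nonempty. Define
$$\omega(t)=\max_{z\in\Sigma}\frac{2|\operatorname{Im}z|}{|z-t|^2}\quad(t\in\mathbb R\setminus\Sigma),\qquad \kappa=\min_J\ \exp\int_J\omega(t)\,dt. \tag{1.3}$$
Here $J$ runs over those of the half-lines $(-\infty,0]$ and $[0,\infty)$ that miss $\Sigma$. If both meet $\Sigma$, put $\kappa=\infty$. Otherwise $\kappa$ is finite, since $\omega(t)=O(t^{-2})$.

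Theorem 3.5 shows that, up to factors exponential in $m$, reducing $\|Tx\|$ by a factor $\varepsilon\le1/2$ costs $\kappa\ln(1/\varepsilon)$ evaluations in the worst case over all dimensions, provided that $\kappa$ exceeds a constant depending on $m$. The lower bound uses only affine operators. Thus nonlinearity costs at most a factor depending on $m$.

We deduce the two thresholds stated in the abstract. For $v=0$ and $u\mu<1$, we improve the bound of [8] to $O(\mu R/((1-u\mu)\varepsilon))$ and prove this optimal when $\varepsilon/(\mu R)$ is small. For $u\mu\ge1$ and $\varepsilon<\mu R$, no dimension-free bound exists.

## 2. Preliminaries

**The model.** An algorithm knows $Q_1,\dots,Q_m$ and a starting point $x_0$. It evaluates $T$ at $x_0$ and then at adaptively chosen points, and it returns an arbitrary point $x$. Let $N_d(\varepsilon)$ be the least $n$ such that, in every Hilbert space, some deterministic algorithm with at most $n$ evaluations achieves
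$$\|Tx\|\le\varepsilon\|Tx_0\|$$
for all $T\in\mathcal F$ and all $x_0$. Define $N_r(\varepsilon)$ in the same way for measurable randomized algorithms that succeed with probability at least $1/2$ on each instance.

**Slopes.** For $x\ne0$, the *slope* of $(x,y)\in H\times H$ is the number $z$ with
$$\operatorname{Im}z\ge0,\qquad \operatorname{Re}z=\langle x,y\rangle/\|x\|^2,\qquad |z|=\|y\|/\|x\|.$$
It satisfies $Q(x,y)=\|x\|^2q(z)$ for every form $Q$. Hence $T\in\mathcal F$ exactly when all differences of distinct points of its graph have slopes in $\Sigma$. These slopes and their conjugates form the scaled relative graph of Ryu, Hannah and Yin [13].

**Discs.** Put $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ and $\Lambda=\{\operatorname{Re}z<0\}$. All Möbius maps will have real coefficients, with determinant of either sign. A *disc* is the image of $\Lambda$ under such a map.

Equivalently, a disc is the set $\{q<0\}$ of an indefinite form $Q$, with $\infty$ included when $c<0$. The disc determines $Q$ up to a positive factor. A set $\mathcal G\subset H\times H$ *avoids* this disc if $Q(w-w')\ge0$ for all $w,w'\in\mathcal G$. The graph of any $T\in\mathcal F$ avoids every disc disjoint from $\Sigma$.

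If $\psi(D)=\Lambda$ and $s,t\in D\cap\widehat{\mathbb R}$, set
$$[s,t]_D=\max\{\psi(s)/\psi(t),\ \psi(t)/\psi(s)\}.$$
This does not depend on $\psi$, because the maps preserving $\Lambda$ are $z\mapsto az$ and $z\mapsto a/z$ with $a>0$.

The convexity in the next lemma is familiar from the theory of scaled relative graphs; see [14].

**Lemma 2.1.** *For every Möbius map $\psi$, the following statements hold:*

*(a) the set $\{(\operatorname{Re}z,|z|^2):z\in\psi(\Sigma)\cap\mathbb C\}$ is convex;*

*(b) for an arc $J\subset\widehat{\mathbb R}\setminus\Sigma$, the length $\mathcal L(J)=\int_J\omega\,dt$ is unchanged when $J$ and $\Sigma$ are replaced by $\psi(J)$ and $\psi(\Sigma)$.*

*Proof.* After clearing denominators, each $q_j\circ\psi^{-1}$ is again a symbol, and symbols are affine in $(\xi,\zeta)=(\operatorname{Re}z,|z|^2)$. So the set in (a) is the intersection of $\{\zeta\ge\xi^2\}$ with half-planes. Direct substitution shows that $|\operatorname{Im}z|\,|dt|/|z-t|^2$ is invariant when $\psi$ acts on both $z$ and $t$. This gives (b). ∎

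In particular, $\Sigma^+=\Sigma\cap\{\operatorname{Im}z\ge0\}$ is path connected. Also, if $\Sigma$ contains two real points, it contains the circle having them as the ends of a diameter.

**Lemma 2.2** (see [15, Chapters 4 and 5]). *Let $\Sigma\subset\mathbb C$ be a finite union of nondegenerate continua. Let $g$ be the Green function, with pole at $\infty$, of the unbounded component of its complement, extended by zero. Then $g$ is continuous and subharmonic on $\mathbb C$, is harmonic off $\Sigma$, and tends to $\infty$ at $\infty$. Every polynomial $p$ of degree at most $n$ satisfies the Bernstein–Walsh inequality*
$$|p(0)|\le e^{ng(0)}\max_\Sigma|p|.$$

We also use the symmetry, conformal invariance and domain monotonicity of Green functions [15].

## 3. Main Results

We first give four lemmas. Throughout, $c_0,c_1,\dots$ denote positive absolute constants.

For $w=(x,y)$, put $L_tw=y-tx$ if $t\in\mathbb R$, and $L_\infty w=x$. A *$t$-solver of cost $n$* for a graph $\mathcal G$ takes a point $w\in\mathcal G$ and a target $b\in H$, makes at most $n$ evaluations, and returns $w'\in\mathcal G$ with
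$$\|L_tw'-b\|\le\tfrac12\|L_tw-b\|.$$
Multiplying $L_t$ by a nonzero scalar does not change this notion.

Evaluating $T$ at $b$ is an $\infty$-solver of cost $1$, and our goal is a $0$-solver. We move from $\infty$ to $0$ through a chain of discs, much as poles are moved in Runge's theorem. The first lemma makes one such move without any logarithmic loss. Its iteration is of the hybrid proximal type of Solodov and Svaiter [16]. The analysis compares iterates at many time lags, in the spirit of Zames–Falb multipliers [17].

**Lemma 3.1.** *Suppose that $\mathcal G$ avoids a disc $D$ and that $s,t\in D\cap\widehat{\mathbb R}$. An $s$-solver of cost $n_0$ yields a $t$-solver of cost at most $c_0[s,t]_D\,n_0$, where $c_0=5\cdot10^4$.*

*Proof.* **Step 1. Change coordinates.** Put $\eta=1/[s,t]_D\in(0,1]$. Choose $\psi(z)=(a_3+a_4z)/(a_1+a_2z)$ with $\psi(D)=\Lambda$, $\psi(s)=-1$ and $\psi(t)=-\eta$. For $w=(x,y)$, set
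$$X=a_1x+a_2y,\qquad Y=a_3x+a_4y.$$
The form $\langle X,Y\rangle$ has symbol $|a_1+a_2z|^2\operatorname{Re}\psi(z)$, so it is nonnegative on differences of points of $\mathcal G$. Moreover, $Y+X$ and $Y+\eta X$ are nonzero multiples of $L_sw$ and $L_tw$.

For a target $b$, write $p=Y+X$ and $r=Y+\eta X-b$. We have to halve $\|r\|$. For any two points of $\mathcal G$,
$$(1+\eta)\langle r-r',p-p'\rangle-\|r-r'\|^2-\eta\|p-p'\|^2=(1-\eta)^2\langle X-X',Y-Y'\rangle\ge0.$$
Therefore
$$2\langle r-r',p-p'\rangle\ge\|r-r'\|^2+\eta\|p-p'\|^2. \tag{3.1}$$

**Step 2. Define the iteration.** Start from the given point $w_0$, and denote by $p_k,r_k$ the values of $p,r$ at $w_k$. Put
$$z_0=p_0,\qquad z_{k+1}=z_k-\tfrac12r_k. \tag{3.2}$$
Obtain $w_{k+1}$ from $w_k$ by seven successive calls of the $s$-solver for the equation $p=z_{k+1}$. With $e_k=p_k-z_k$ and $\sigma=2^{-7}$, we have $e_0=0$ and
$$\|e_{k+1}\|\le\sigma\big(\|e_k\|+\tfrac12\|r_k\|\big).$$
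Fix $n$ and write $|f|=(\sum_{k=0}^n\|f_k\|^2)^{1/2}$ for a sequence $f$. Then $|e|\le\sigma(|e|+|r|/2)$, so $|e|\le\sigma|r|$.

**Step 3. Estimate lagged differences.** Extend all sequences to $k<0$ by their values at $0$. For an integer $h\ge1$, write $\nabla_hf_k=f_k-f_{k-h}$. For $k\ge0$,
$$\nabla_hz_{k+1}=\nabla_hz_k-\tfrac12\nabla_hr_k-\tfrac12r_0\mathbf 1_{k<h}. \tag{3.3}$$
Apply (3.1) to $w_k$ and $w_{k-h}$, and use $z=p-e$ together with
$$\langle\nabla_hr_k,\nabla_he_k\rangle\le\tfrac18\|\nabla_hr_k\|^2+2\|\nabla_he_k\|^2,\qquad \|\nabla_hp_k\|^2\ge\tfrac12\|\nabla_hz_k\|^2-\|\nabla_he_k\|^2.$$
With $d_k=\|\nabla_hr_k\|^2+2\eta\|\nabla_hz_k\|^2$, this gives
$$\big\|\nabla_hz_k-\tfrac12\nabla_hr_k\big\|^2\le\|\nabla_hz_k\|^2-\tfrac18d_k+\tfrac52\|\nabla_he_k\|^2.$$

Let $\gamma_k=(1+1/h)^{\max\{h-k,0\}}\in[1,3]$. For $k<h$, apply $\|a+a'\|^2\le(1+1/h)\|a\|^2+(1+h)\|a'\|^2$ to (3.3). For all $k\ge0$ we obtain
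$$\gamma_{k+1}\|\nabla_hz_{k+1}\|^2\le\gamma_k\|\nabla_hz_k\|^2-\tfrac18d_k+\tfrac{15}2\|\nabla_he_k\|^2+\tfrac34(1+h)\|r_0\|^2\mathbf 1_{k<h}.$$
Sum over $0\le k\le n$. Since $\nabla_hz_0=0$ and $|\nabla_he|\le2\sigma|r|$,
$$|\nabla_hr|^2+2\eta|\nabla_hz|^2\le240\sigma^2|r|^2+12h^2\|r_0\|^2. \tag{3.4}$$

**Step 4. Recover the residual.** Take $\ell=\lceil\eta^{-1/2}\rceil$ and $B=16\sigma|r|+4\ell\|r_0\|$. The right side of (3.4) is at most $B^2$ for $h\le\ell$. By (3.2), for $k\ge0$,
$$r_k=\frac1\ell\sum_{h=1}^{\ell}\nabla_hr_k-\frac2\ell\nabla_\ell z_k+\max\Big\{1-\frac k\ell,0\Big\}r_0.$$
Consequently,
$$|r|\le(1+\sqrt2)B+\sqrt\ell\,\|r_0\|\le\tfrac38|r|+13\ell\|r_0\|.$$
Hence $|r|\le21\ell\|r_0\|\le42\eta^{-1/2}\|r_0\|$ for every $n$. For $n=\lfloor84^2/\eta\rfloor$, some $k\le n$ therefore has $\|r_k\|\le\|r_0\|/2$. Return this $w_k$. The cost is at most $7nn_0\le c_0n_0/\eta$. ∎

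We next locate the discs to be used. A closed arc $I\subset\widehat{\mathbb R}$ is a *face of length $\ell$* if there is a Möbius map $\psi$ with
$$\psi(\Sigma)\cap\Lambda=\emptyset,\qquad\psi(I)=[-e^\ell,-1],\qquad \pm i[1,e^\ell]\subset\psi(\Sigma). \tag{3.5}$$
When $I=\{t\}$ and $\ell=0$, we say that the disc $\psi^{-1}(\Lambda)$ *supports $\Sigma$ at $t$*, and we call $\psi^{-1}(\pm i)$ the *feet* of $t$.

For $\operatorname{Re}z\ge0$ and $\rho>0$ we have $|z+\rho|^2\ge2\rho|\operatorname{Im}z|$, with equality at $z=\pm i\rho$. By Möbius invariance, the maximum defining $\omega(t)$ is thus attained at the feet of $t$, and a face of length $\ell$ has $\mathcal L(I)=\ell$.

**Lemma 3.2.** *Suppose that $\Sigma\not\subset\mathbb R$. Then the following statements hold:*

*(a) at each $t\in\widehat{\mathbb R}\setminus\Sigma$ there is exactly one supporting disc;*

*(b) every closed arc $J\subset\widehat{\mathbb R}\setminus\Sigma$ contains at most $2m$ disjoint faces whose complement in $J$ has total $\mathcal L$-length at most $4\pi m$.*

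*Proof.* (a) Composing with $(1-z)/(1+z)$, we see that $D$ supports $\Sigma$ at $t$ exactly when some Möbius map $\varphi$ satisfies
$$\varphi(t)=\infty,\qquad\varphi(D)=\{|z|>1\}\cup\{\infty\},\qquad i\in\varphi(\Sigma)\subset\{|z|\le1\}. \tag{3.6}$$
Send $t$ to $\infty$, and then move a highest point of the image of $\Sigma$ to $i$ by a real affine map. On the convex set of Lemma 2.1(a), the function $(\operatorname{Im}z)^2=\zeta-\xi^2$ is now maximal at $(0,1)$. The first-order optimality condition gives $\zeta\le1$ on that set, which proves existence.

In (3.6), $i$ is the only highest point of $\varphi(\Sigma)$. Two maps sending $t$ to $\infty$ differ by a real affine map, so $\varphi$ is unique up to sign. This proves uniqueness.

(b) Discard the forms that are nonnegative everywhere. Since $\Sigma\not\subset\mathbb R$, the remaining forms are indefinite. They define discs $D_j$, which we may assume distinct. Choose $\psi_j$ with $\psi_j(D_j)=\Lambda$. By Lemma 2.1(a),
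$$B_j=\{\rho>0:i\rho\in\psi_j(\Sigma)\}$$
is an interval, possibly empty, and it is relatively closed in $(0,\infty)$. The arc $F_j=\psi_j^{-1}(-B_j)$ is the set of points at which $D_j$ is the supporting disc. By (a), these arcs are disjoint.

An endpoint of $F_j$ that does not belong to $F_j$ lies in $\Sigma$, and hence outside $J$. So $J\cap F_j$ consists of at most two closed arcs. These are the required faces.

Now let $t\in J\setminus\bigcup_jF_j$, and use the coordinates (3.6). The points $iy$ with $y>1$ are not in $\varphi(\Sigma)$. Hence some transformed symbol $\tilde q_j$ vanishes at $i$ and has a negative coefficient of $|z|^2$.

Suppose that $i$ were an interior point of the arc $\varphi(\Sigma\cap\partial D_j)\cap\{\operatorname{Im}z>0\}$. In the $(\xi,\zeta)$-plane this arc is a segment through $(0,1)$ contained in $\{\zeta\le1\}$, so it would be horizontal. Then $\tilde q_j$ would be a positive multiple of $1-|z|^2$, giving $t\in F_j$, a contradiction.

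Thus the feet of $t$ are $\psi_j^{-1}(\pm i\rho)$ for an endpoint $\rho$ of some $B_j$. There are at most $2m$ such conjugate pairs. Each contributes at most $\int_{\mathbb R}2|\operatorname{Im}z|\,|z-t|^{-2}dt=2\pi$ to the length. ∎

**Lemma 3.3.** *There is $c_1>1$ such that, if $\Sigma\not\subset\mathbb R$ and $c_1^m<\kappa\le\infty$, then Lemma 2.2 applies to $\Sigma$ and $g(0)\le c_1^m/\kappa$.*

*Proof.* If $\Sigma^+$ is a single point, then $\kappa\le e^{2\pi}$. Taking $c_1\ge e^{2\pi}$, we may therefore assume that $\Sigma^+$ is a nondegenerate continuum. Then $g$ exists and $g(\bar z)=g(z)$. We may also assume that $g(0)>0$.

**Step 1. The function $g$ is monotone on one half-line.** Let $s<t<s'$ be real, with $g(s),g(s')<\lambda$. Every component of the bounded open set $\{g<\lambda\}$ meets $\Sigma$, since otherwise $g$ would be harmonic there with boundary values $\lambda$.

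Join $s$ and $s'$ to $\Sigma$ within this set, fold the two paths into the closed upper half-plane, and connect them through $\Sigma^+$. The resulting path and its mirror image form a closed curve in $\{g<\lambda\}$ that passes through $t$ or winds around it. By the maximum principle, $g(t)<\lambda$.

So $g$ is quasiconvex on $\mathbb R$. Hence it is nonincreasing along one of the two half-lines, traversed from $\infty$ to $0$. Call this half-line $J$, with $\infty$ included. Since $g\ge g(0)>0$ on $J$, it misses $\Sigma$. In particular $\kappa<\infty$ and $\mathcal L(J)\ge\ln\kappa$.

**Step 2. The function $g$ decays across a long face.** We claim that there are absolute constants $\ell_0$ and $c_2\ge1$ with the following property. If a face $I\subset J$ has length $\ell>\ell_0$, initial point $t'$ and final point $t''$, then
$$g(t'')\le c_2e^{-\ell}\min\{1,g(t')\}. \tag{3.7}$$

Choose $\psi$ in (3.5) with $\psi(t')=-1$. For $0<s<\ell$ and $|\theta|\le\pi/2$, put
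$$h(s,\theta)=g\big(\psi^{-1}(-e^{s+i\theta})\big),\qquad f(s)=\int_{-\pi/2}^{\pi/2}h(s,\theta)\cos\theta\,d\theta.$$
The pole $\psi(\infty)$ lies in $\widehat{\mathbb R}\setminus(-e^\ell,-1)$. So $h$ is nonnegative and harmonic in the open rectangle. It vanishes for $\theta=\pm\pi/2$ and is smooth up to these sides by reflection. Integration by parts gives $f''=f$.

For $2\le s\le\ell-2$, Harnack's inequality in the circle of radius $\pi/2$ about $(s,0)$ gives
$$\frac{\pi/2-|\theta|}{\pi/2+|\theta|}\le\frac{h(s,\theta)}{h(s,0)}\le\frac{\pi/2+|\theta|}{\pi/2-|\theta|}.$$
Since $\cos\theta\le\pi/2-|\theta|$, we get $A^{-1}h(s,0)\le f(s)\le Ah(s,0)$ with an absolute constant $A>1$.

Set $a=\ln(2A^2)$, $\ell_0=a+4$ and $L=\ell-2$. From $f''=f$,
$$f(L-a)=\frac{f(2)\sinh a+f(L)\sinh(L-2-a)}{\sinh(L-2)}\le e^{a+4-\ell}f(2)+e^{-a}f(L).$$
As $h(\cdot,0)$ is nonincreasing, $f(L)\le A^2f(L-a)$. It follows that $f(L)\le2A^2e^{a+4-\ell}f(2)$, and so
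$$g(t'')\le h(L,0)\le2A^4e^{a+4-\ell}h(2,0).$$

Clearly $h(2,0)\le g(t')$. Also, by conformal invariance, domain monotonicity and symmetry, $h(2,0)$ is at most the value at $\psi(\infty)$ of the Green function of $\widehat{\mathbb C}\setminus i[1,e^4]$ with pole $-e^2$. This fixed function is bounded on $\widehat{\mathbb R}\setminus(-e^4,-1)$. This proves (3.7).

**Step 3. Multiply the estimates.** Among the faces of Lemma 3.2(b), those longer than $\ell_0$ have total length at least $\ln\kappa-(4\pi+2\ell_0)m$. Take $c_1=c_2^2e^{4\pi+2\ell_0}$. Then there is at least one such face. Apply (3.7) to these faces in order, using monotonicity between them. This gives
$$g(0)\le c_2^{2m}e^{(4\pi+2\ell_0)m}/\kappa=c_1^m/\kappa.\qquad∎$$

The last lemma adapts the standard reduction to Krylov methods; see [18], and [19] for randomized algorithms. Let $E_n$ be the infimum of $\max_\Sigma|p|$ over real polynomials $p$ of degree at most $n$ with $p(0)=1$.

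**Lemma 3.4.** *If $\varepsilon<E_n$, then $N_r(\varepsilon)>n$. This remains true for the subclass of affine operators on finite-dimensional spaces with normal linear part and any prescribed value of $\|Tx_0\|>0$.*

*Proof.* By the minimax theorem, there is a probability measure $\nu$ on $\Sigma$ with $\int|p|^2d\nu\ge E_n^2$ for all the polynomials just described. Only finitely many moments are involved. By Carathéodory's theorem, we may assume that $\nu$ has finitely many atoms $z_1,\dots,z_l$, with masses $\nu_1,\dots,\nu_l$.

Regard $H=(\mathbb C^d)^l$ as a real Hilbert space. Let $A$ multiply the $j$th block by $z_j$, and let $b=(\sqrt{\nu_j}\,e_1)_{j\le l}$. Choose $U$ uniformly among the orthogonal maps fixing $b$, and put
$$Tx=U^{-1}AUx-b,\qquad x_0=0.$$
For $x$ with blocks $x^{(j)}$, we have $Q(x,Ax)=\sum_jq(z_j)\|x^{(j)}\|^2$. Hence $T\in\mathcal F$. Also $\|Tx_0\|=1$, and other values are obtained by scaling $b$.

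Fix the random choices of the algorithm. Let $x_1,\dots,x_{n-1}$ be its further queries and $x_n$ its output. Put $W_k=\operatorname{span}\{b,x_1,Tx_1,\dots,x_k,Tx_k\}$. Reveal $U$ gradually, exposing first $Ux_k$ and then $U^{-1}(AUx_k)$ at step $k$. Each exposed vector is the image, under $U$ or $U^{-1}$, of a vector determined by what was exposed earlier. So after step $k$, the map $U$ is conditionally uniform among the orthogonal maps with the revealed restriction to $W_k$.

The component of $x_{k+1}$ orthogonal to $W_k$, if nonzero, is therefore sent to a uniformly random direction in $(UW_k)^\perp$. Generate this direction by projecting a fresh standard Gaussian vector $\xi_{k+1}$. Then $Ux_{k+1}\in UW_k+\mathbb R\xi_{k+1}$.

Let $G=\bigoplus_jG_j$, where $G_j$ is the complex span of the $j$th blocks of $\xi_1,\dots,\xi_n$. This space is $A$-invariant. By induction, $UW_k\subset\operatorname{span}\{b,Ab,\dots,A^kb\}+G$. Hence
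$$UTx_n\in-p(A)b+G$$
for a real polynomial $p$ of degree at most $n$ with $p(0)=1$. Each block of $p(A)b$ is a multiple of $e_1$, so
$$\|Tx_n\|^2\ge\Big(1-\max_j\|P_{G_j}e_1\|^2\Big)E_n^2.$$
Finally, $\mathbb E\|P_{G_j}e_1\|^2\le n/d$. For large $d$, the success probability of every algorithm, averaged over $U$, is thus below $1/2$. ∎

**Theorem 3.5.** *Let $\mathcal F$ be defined by $m$ conditions of the form (1.2), one of them a Lipschitz condition, and suppose that $\Sigma\ne\emptyset$. Let $\kappa$ be given by (1.3), and let $0<\varepsilon<1$. With an absolute constant $c_3$, the following statements hold:*

*(a) if $\kappa<\infty$, then every $T\in\mathcal F$ has a unique zero, and*
$$(c_3^{-m}\kappa-1)\ln(1/\varepsilon)\le N_r(\varepsilon)\le N_d(\varepsilon)\le c_3^m\kappa\,\lceil\log_2(1/\varepsilon)\rceil; \tag{3.8}$$

*(b) if $\kappa=\infty$, then $N_r(\varepsilon)=\infty$, and some $T\in\mathcal F$ on $\ell^2$ has no zero.*

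*The lower bounds hold already for the affine operators of Lemma 3.4.*

*Proof.* If $\Sigma\subset\mathbb R$, then $\Sigma=\{\lambda\}$ and $\mathcal F$ consists of the maps $x\mapsto\lambda x-b$. Here $\kappa=1$ for $\lambda\ne0$ and $\kappa=\infty$ for $\lambda=0$, and the assertions are immediate. Assume from now on that $\Sigma\not\subset\mathbb R$.

**Step 1. Prove the upper bound.** Let $J$ attain the minimum in (1.3), and traverse it from $\infty$ to $0$. Cross each face from Lemma 3.2(b) in one move, using the disc $D=\psi^{-1}(\Lambda)$ of (3.5). For a face of length $\ell$, this move has ratio $[s,t]_D=e^\ell$.

At most $2m+1$ gaps remain. From a point $s$ in the closure of a gap, move within the supporting disc $D$ at $s$ until either the gap ends or $[s,t]_D=e$. In the second case the move covers $\mathcal L$-length at least $\int_1^e2(1+\tau^2)^{-1}d\tau>1/2$, since $i\in\psi(\Sigma)$.

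The total number of moves is at most $2m+(2m+1)+8\pi m\le31m$, and the product of their ratios is at most $e^{31m}\kappa$. Starting with the $\infty$-solver, Lemma 3.1 gives a $0$-solver of cost at most $(ec_0)^{31m}\kappa$. Repeated calls with target $0$ produce points $x_k$ with $\|Tx_k\|\le2^{-k}\|Tx_0\|$. This proves the upper bound.

**Step 2. Prove existence and uniqueness of the zero.** If $\kappa<\infty$, then $0\notin\Sigma$ and
$$\|Tx-Ty\|\ge\operatorname{dist}(0,\Sigma)\|x-y\|.$$
Hence $\{x_k\}$ is a Cauchy sequence. It converges strongly, at a linear rate, to the only zero of $T$.

**Step 3. Prove the lower bounds.** Take $c_3\ge c_1$. There is nothing to prove if $\kappa\le c_1^m$. Otherwise Lemmas 2.2 and 3.3 give $E_n\ge\exp(-nc_1^m/\kappa)$, which means $E_n=1$ when $\kappa=\infty$. Now apply Lemma 3.4.

**Step 4. Construct an operator without zeros when $\kappa=\infty$.** If $0\in\Sigma$, take a nonzero constant. Otherwise $\Sigma$ contains a negative and a positive number, and hence a circle $|z-\gamma|=\rho$ with $\gamma$ real and $\rho>|\gamma|$.

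Let $V$ be the unilateral shift on $\ell^2$, and choose $b\ne0$ with $V^*b=-(\gamma/\rho)b$. All slopes of $Tx=\gamma x+\rho Vx-b$ lie on this circle, so $T\in\mathcal F$. Since $b$ is orthogonal to the range of $\gamma I+\rho V$, the operator $T$ has no zero. ∎

We now return to (1.1). In a nonzero space, $\mu$-Lipschitz operators satisfying it exist only if $v\le u\mu^2+\mu$.

**Corollary 3.6.** *Let $\mathcal F$ be the class of $\mu$-Lipschitz relaxed $(u,v)$-cocoercive operators $T:H\to H$, where $u,\mu>0$ and $0<v\le u\mu^2+\mu$. Then $\kappa<\infty$ if and only if $v>u\mu^2-\mu$. In that case (3.8) holds with $m=2$, and $\kappa$ is within absolute constant factors of*
$$\Big(1+\frac\mu v\Big)\frac{\mu}{\mu+v-u\mu^2}. \tag{3.9}$$

*Proof.* Scale to $\mu=1$ and put $\delta=1+v-u\le2$. The set
$$\Sigma=\{|z|\le1,\ \operatorname{Re}z+u|z|^2\ge v\}$$
contains $1$. It meets $(-\infty,0]$ exactly when it contains $-1$, that is, when $\delta\le0$. This gives the threshold. If $\delta=2$, then $\Sigma=\{1\}$, $\kappa=1$ and $v>1$, so the estimate holds.

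Let $0<\delta<2$, and write $ut^2+t-v=u(t-\alpha)(t+\beta)$ with $\alpha,\beta>0$. Then
$$\delta=u(1+\alpha)(\beta-1),\qquad2-\delta=u(1-\alpha)(1+\beta),\qquad\frac1\alpha-\frac1\beta=\frac1v.$$
In particular $\alpha<1<\beta$. Put $\tau=\sqrt{(2-\delta)/\delta}$. We compute the faces in $J=(-\infty,0]\cup\{\infty\}$, using the notation from the proof of Lemma 3.2.

For the Lipschitz condition, take $\psi_1(z)=(1-z)/(1+z)$. On the unit circle, $\Sigma$ is given by $\operatorname{Re}z\ge\delta-1$, so $B_1=(0,\tau]$. Since $\psi_1(J\cap D_1)=(-\infty,-1]$, this condition contributes length $\ln\max\{1,\tau\}$.

For (1.1), take $\psi_2(z)=(z-\alpha)/(z+\beta)$. On $\partial D_2$ we have $|\psi_2(z)|^2=(|z|^2-\alpha^2)/(\beta^2-|z|^2)$, so $B_2=(0,\tau(1+\alpha)/(1+\beta)]$. Since $\psi_2(J\cap D_2)=(-\infty,-\alpha/\beta]$, the contribution is $\ln\max\{1,\tau\chi\}$, where
$$\chi=\frac{1+1/\alpha}{1+1/\beta}\in\big[\tfrac12(1+1/v),\ 1+1/v\big].$$

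By Lemma 3.2(b), $\kappa$ is within a factor $e^{8\pi}$ of $\max\{1,\tau\}\max\{1,\tau\chi\}$. If $\delta\le3/2$, this product is comparable to $(1+1/v)/\delta$. If $\delta>3/2$, then $v>1/2$ and both quantities are comparable to $1$. ∎

Equations thus remain tractable well beyond the monotone range $v\ge u\mu^2$. For variational inequalities over arbitrary convex sets, (1.1) gives no help outside that range.

**Proposition 3.7.** *Let $0<v<u\mu^2$. There is $\theta>0$ such that, for every nonexpansive $F:H_0\to H_0$, the operator*
$$T(x,x')=\big(\theta Fx-(\mu-\theta)x',\ (\mu-\theta)x\big)$$
*on $H_0\oplus H_0$ is $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive. For every nonempty closed convex $C\subset H_0$,*
$$VI(C\times\{0\},T)=VI(C,F)\times\{0\}.$$

*Proof.* Choose $\theta\in(0,\mu/2)$ with $u(\mu-2\theta)^2-\theta\ge v$. The operator $T$ is the sum of a $\theta$-Lipschitz map and $\mu-\theta$ times a skew isometry. Its slopes therefore satisfy $\mu-2\theta\le|z|\le\mu$ and $\operatorname{Re}z\ge-\theta$, which gives the first assertion. The second follows from
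$$\langle T(x,0),(y,0)-(x,0)\rangle=\theta\langle Fx,y-x\rangle.\qquad∎$$

For a Lipschitz map $G:C\to C$, take $F$ to be a small positive multiple of $(I-G)P_C$, where $P_C$ is the metric projection. Then $VI(C,F)$ is the fixed point set of $G$. So these variational inequalities include Brouwer's problem, whose query complexity is exponential in the dimension [20]. They may also have no solution on a bounded set, as the Kakutani-type map $Gx=(1-\|x\|,x_1,x_2,\dots)$ of the unit ball of $\ell^2$ shows.

Constraints can be handled when, as in [8], the condition is imposed on the sum of $T$ and the normal cone. We treat this for $v=0$, where solutions need not be unique.

**Theorem 3.8.** *Let $u,\mu,R>0$ and $\delta=1-u\mu$. Consider operators $M=T+B$, where $T:H\to H$ is $\mu$-Lipschitz and $B$ is maximal monotone. Assume that*
$$\langle y-y',x-x'\rangle\ge-u\|y-y'\|^2\quad\text{for all }y\in Mx,\ y'\in Mx',$$
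*and that $M$ has a zero $x^*$ with $\|x^*-x_0\|\le R$. For the task of finding $x$ with $\operatorname{dist}(0,Mx)\le\varepsilon$, the following statements hold:*

*(a) if $\delta>0$ and $0<\varepsilon\le\mu R$, then $c_4\mu R/(\delta\varepsilon)$ evaluations of $T$ and of a resolvent of $B$ suffice;*

*(b) if $\delta>0$ and $0<\varepsilon\le c_5\mu R$, then in sufficiently high dimension every randomized algorithm needs at least $c_5\mu R/(\delta\varepsilon)$ evaluations, even for $B=0$ and affine $T$;*

*(c) if $\delta\le0$ and $0<\varepsilon<\mu R$, then no number of evaluations suffices in all dimensions.*

*Proof.* Scale to $\mu=1$.

**Step 1. Construct a $(-2)$-solver for the graph of $M$.** Given $y\in Mx$ and $b$, put
$$x'=(B+2I)^{-1}(b-Tx),\qquad y'=Tx'+b-Tx-2x'\in Mx'. \tag{3.10}$$
Since $x=(B+2I)^{-1}(y+2x-Tx)$, we have
$$\|y'+2x'-b\|=\|Tx'-Tx\|\le\|x'-x\|\le\tfrac12\|y+2x-b\|.$$

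**Step 2. Construct a $(-\lambda)$-solver for $0<\lambda\le1/2$.** Let $\delta>0$ and $\rho=\sqrt\delta/2$. The slopes of $M$ satisfy $\operatorname{Re}z+1\ge0$ and $\operatorname{Re}z+u|z|^2\ge0$. Adding these gives $|z+1|^2\ge\delta|z|^2$. Hence the graph avoids the three discs
$$\{\operatorname{Re}z<-1\},\qquad\{|z+1|<\rho\},\qquad\{|z+\tfrac12|<\tfrac12\}.$$
Differences with $x=x'$ cause no difficulty, because none of these discs contains $\infty$.

Use the discs in this order to move along $-2,\ -1-\rho/2,\ -1+\rho/2,\ -\lambda$. The three ratios are $2/\rho$, $9$, and at most $2/(\rho\lambda)$. Lemma 3.1 gives a $(-\lambda)$-solver of cost $O(1/(\delta\lambda))$.

**Step 3. Prove (a).** For two points of the graph and $0<\lambda\le1/2$,
$$\|y-y'+\lambda(x-x')\|^2\ge(1-2u\lambda)\|y-y'\|^2+\lambda^2\|x-x'\|^2\ge\lambda^2\|x-x'\|^2. \tag{3.11}$$
Call $(x,y)$ *$\lambda$-good* if $y\in Mx$ and $\|y+\lambda(x-x_0)\|\le\lambda R$. For such a point, (3.11) with $(x',y')=(x^*,0)$ gives $\|x-x^*\|\le2R$. Therefore $\|x-x_0\|\le3R$, and
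$$\|y\|\le4\lambda R,\qquad\big\|y+\tfrac\lambda2(x-x_0)\big\|\le5\cdot\tfrac\lambda2R.$$
Thus three calls of the $(-\lambda/2)$-solver turn a $\lambda$-good point into a $(\lambda/2)$-good point.

To start, apply (3.10) with $x=x_0$ and $b=2x_0$. Then $\|x'-x^*\|\le3R/2$, so $\|y'+\frac12(x'-x_0)\|\le25R/4$. Four calls of the $(-1/2)$-solver give a $(1/2)$-good point. Now halve $\lambda$ until $4\lambda R\le\varepsilon$. The costs form a geometric series with sum $O(R/(\delta\varepsilon))$.

**Step 4. Prove (b).** Let $\lambda=2\varepsilon/R\le1/2$. Consider the $1$-Lipschitz relaxed $(u',v')$-cocoercive operators, where
$$u'=\frac u{1-u\lambda},\qquad v'=\frac\lambda{1-u\lambda}\le2\lambda,\qquad1+v'-u'=\frac{\delta(1+\lambda)}{1-u\lambda}\le3\delta.$$
Their slopes lie outside the disc with diameter $(-1/u,\lambda)$. This disc contains the discs with diameters $(-1/u,0)$ and $(-\lambda,\lambda)$. Hence these operators are relaxed $u$-cocoercive and satisfy $\|Tx-Ty\|\ge\lambda\|x-y\|$.

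Prescribe $\|Tx_0\|=\lambda R$. Then the zero lies within $R$ of $x_0$, and the task is to halve the residual. By Corollary 3.6, the number $\kappa$ of this class is at least an absolute constant times $1/(\delta\lambda)$. Theorem 3.5(a) gives (b) when $c_5$ is small enough.

**Step 5. Prove (c).** If $u\ge1$, every isometry is relaxed $u$-cocoercive. For the class of isometries, $\Sigma$ is the unit circle and $\kappa=\infty$. An affine isometry of a finite-dimensional space with $\|Tx_0\|=R$ has a zero at distance $R$ from $x_0$. Theorem 3.5(b) completes the proof. ∎

**Remark 3.9.** (a) Let $B$ be the normal cone of $C$ in Theorem 3.8, and let $\delta>0$. By Step 2, (3.11) and the closedness of the graph, $(I+2M/\mu)^{-1}$ is a nonexpansive map defined on all of $H$. Its fixed point set is $VI(C,T)$, and each further binary digit of accuracy in its values costs $O(1/\delta)$ evaluations. One may apply [1, Theorem 3.5] on the whole spaces to two such maps, with both monotone operators equal to zero. This gives a strongly convergent viscosity scheme for consistent split variational inequalities of this nonmonotone kind.

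(b) The constants above are large, and we have not tried to optimize them. The two sides of (3.8) differ by a factor exponential in $m$. We do not determine the true dependence on $m$, nor the complexity of classes defined by infinitely many inequalities.
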